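\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\rad}{\mathfrak{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\title{\textbf{A Square-Root Law for the Information Complexity of Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how little an accurate learner can reveal about its sample. Consider problems with a bounded loss, $e^N$ hypotheses, and sequential Rademacher complexity at most $\sqrt{dT}$ over $T$ rounds. For $n,N\gtrsim d/\eps^2\gtrsim1$, the least mutual information that permits excess risk $\eps$ from $n$ examples is $\Theta(dN/(n\eps^2))$ in the worst case. At constant accuracy, $O(d)$ examples therefore suffice for learning and the union bound asks for $N$, while mutual information and PAC-Bayesian bounds need $\Theta(\sqrt{dN})$. The upper bound holds for every such problem. The lower bound holds for a supervised problem, against all improper learners and all distribution-dependent priors. Both come from one Markov chain, which alternately draws a sample from a distribution and a distribution from the resulting posterior. We also show that rapid escape of this chain is the common cause of all failures of the two frameworks on families of finite problems.
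\end{abstract}

\tableofcontents

\section{Introduction}
Mutual information bounds \cite{RZ,XR} and PAC-Bayesian bounds \cite{McA,Zhang} certify a learner by showing that its output depends weakly on its sample. Banerjee and Mont\'ufar \cite{BM} derived both families from one exponential inequality. They ended with the converse direction. Some learnable problems force a learner to reveal an unbounded amount of information \cite{BMNSY,LM}, and they asked what structure the negative results in the two frameworks share. There is also a quantitative question: how many more examples does it take to certify learning in this way than to learn?

A \emph{problem} consists of an example domain $\cZ$, a hypothesis space $\cW$, a loss $\ell:\cW\times\cZ\to[0,1]$, and a family $\cD$ of distributions on $\cZ$. Unless stated otherwise, $\cD$ contains all distributions. A learner receives $S\sim\mu^{\otimes n}$ and draws $W$ from a posterior $P=P_{W|S}$. Write $L_\mu$ and $L_S$ for the true and empirical risks, and $L_\mu^*=\inf_{w\in\cW}L_\mu(w)$. The two bounds, in the form given in \cite[\S3.1]{BM}, are
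\begin{align}
\E[L_\mu(W)-L_S(W)]&\le\sqrt{I(S;W)/(2n)},\label{eq:MI}\\
\E_P[L_\mu(W)-L_S(W)]&\le\frac{D(P\|Q_\mu)+\ln(1/\delta)}{n\beta}+\frac\beta8 .\label{eq:PB}
\end{align}
The second holds with probability $1-\delta$ for each fixed $\beta>0$. Its prior $Q_\mu$ may depend on $\mu$. When $Q_\mu$ is the marginal law of $W$, the expected divergence equals $I(S;W)$.

Our object of study is the \emph{information complexity} of the problem,
\[
\IC_n(\eps)=\inf\Big\{\sup_{\mu\in\cD}I(S;W)\;:\;\E L_\mu(W)\le L^*_\mu+\eps\ \text{ for all }\mu\in\cD\Big\},
\]
where the infimum is over learners. With $N=\ln|\cW|$, the trivial estimate $I(S;W)\le N$ turns \eqref{eq:MI} into the union bound. That bound says nothing about overparameterized problems, where $N\gg n$.

\paragraph{Summary of contributions.}
Let $d$ be the complexity of the problem, defined in Section~\ref{sec:prelim}. Our main result, Theorem~\ref{thm:law}, is that in the worst case
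\[
\IC_n(\eps)=\Theta\Big(\frac{dN}{n\eps^2}\Big).
\]
The upper bound (Theorem~\ref{thm:upper}) shows that, at constant accuracy, every problem has a learner with a nonvacuous information bound as long as $N\lesssim n^2/d$. The lower bound (Theorem~\ref{thm:lower}) shows that this threshold cannot be raised. In particular, there is a prediction problem that empirical risk minimization solves from $O(1)$ examples under every distribution, yet no learner can be certified by \eqref{eq:MI} or \eqref{eq:PB} from fewer than order $\sqrt{\ln|\cW|}$ examples. Differentially private priors do not help (Corollary~\ref{cor:vacuous}). Theorem~\ref{thm:char} addresses the structural question of \cite{BM} through a single spectral quantity. Proposition~\ref{prop:VC} gives the square-root upper bound for VC classes, up to logarithms.

\section{Preliminaries}\label{sec:prelim}
The \emph{sequential Rademacher complexity} \cite{RST} of a problem is
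\[
\rad(T)=\sup\ \E\sup_{w\in\cW}\sum_{t=1}^T\sigma_t\,\ell(w,z_t).
\]
The outer supremum is over all ways of choosing $z_t$ from the past, after which a fresh fair sign $\sigma_t$ is drawn. By Jensen's inequality, $\rad$ is nondecreasing. A problem has \emph{complexity at most $d$} if $\rad(T)\le\sqrt{dT}$ for all $T$.

One can always take $d=2N$, but $d$ is often much smaller. It is $O(1)$ for linear losses on Euclidean unit balls of any dimension. For binary classification it is of the order of the Littlestone dimension \cite{ABDMNY}.

\begin{lemma}[Sequential symmetrization \cite{RST}]\label{lem:sym}
Let $\cW$ and $\cZ$ be finite, and let $Z_1,\dots,Z_T$ be adapted to a filtration $(\mathcal F_t)$. Then
\[
\E\max_w\sum_{t=1}^T\big(\E[\ell(w,Z_t)\mid\mathcal F_{t-1}]-\ell(w,Z_t)\big)\le2\rad(T).
\]
\end{lemma}

In particular, empirical risk minimization has expected excess risk at most $2\sqrt{d/n}$.

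We use natural logarithms. The letters $c,C$ denote positive absolute constants that may change between statements. Output spaces are standard Borel, and $Q_\mu$ is measurable in $\mu$. Proofs are in Appendix~\ref{app}.

\section{One chain, two directions}\label{sec:chain}
Let $\cZ$ be finite and let $\pi$ be a probability measure on $\cD$. The \emph{resampling chain} is
\begin{equation}\label{eq:chain}
\mu_0\sim\pi,\qquad S_t\sim\mu_t^{\otimes n},\qquad \mu_{t+1}\sim\pi(\,\cdot\mid S_t),
\end{equation}
where $\pi(\cdot\mid S)$ is the conditional law of $\mu\sim\pi$ given $S\sim\mu^{\otimes n}$. The pairs $(\mu_t,S_t)$ and $(\mu_{t+1},S_t)$ have the same law, so the chain is stationary and reversible.

\subsection{Forgetting the sample}\label{sec:upper}
A learner that holds $S_0$ can run \eqref{eq:chain} without knowing $\mu_0$. Let it stop at a uniformly random time $t\in\{1,\dots,T\}$ and return the best hypothesis for $\mu_t$. The information revealed by stopping at time $t$ is at most an entropy increment, and these increments sum to at most $N$. The loss of accuracy is controlled by a martingale and grows only like $\sqrt T$. A minimax argument then removes the dependence on $\pi$.

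\begin{theorem}\label{thm:upper}
Let $\ln|\cW|\le N$ and let $\cZ$ be arbitrary. For all integers $n,T\ge1$ and every $\eta>0$, there is a learner with outputs in $\cW$ such that, for every $\mu$,
\[
\E L_\mu(W)-L_\mu^*\le\frac{4\rad(nT)}n+\eta,\qquad I(S;W)\le\frac{2N}T .
\]
Consequently, if the complexity is at most $d$ and $n\ge25d/\eps^2>0$, then
\[
\IC_n(\eps)\le\frac{100\,dN}{n\eps^2}.
\]
\end{theorem}

By Markov's inequality, the same learner has $D(P\|Q_\mu)\le 2N/(T\delta)$ with probability $1-\delta$ under the marginal prior. For infinite $\cW$, the theorem can be applied to a uniform $\eps$-net of the loss class, at an extra cost $\eps$ in risk. For a Lipschitz model with bounded parameters, $N$ is then the number of parameters up to a logarithmic factor.

\subsection{The escape rate}\label{sec:escape}
Suppose that each possible output $w$ has a \emph{success set} $A_w\subseteq\cD$, consisting of the distributions for which it counts as accurate. Define
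\[
\K:L^2(\text{law of }S_0)\to L^2(\pi),\qquad(\K u)(\mu)=\E_{S\sim\mu^{\otimes n}}u(S).
\]
The \emph{escape rate} of $\pi$ is
\[
\rho=-\ln\sup_w\|\one_{A_w}\K\|,
\]
where $\|\cdot\|$ is the operator norm. The transition operator of $(\mu_t)$ is $\K\K^*$. Hence the chain stays in any given success set for $t$ steps with probability at most $e^{-2\rho t}$.

\begin{lemma}\label{lem:escape}
Draw $\mu\sim\pi$ and $S\sim\mu^{\otimes n}$. For every learner and all priors $(Q_\mu)$:
\begin{enumerate}
\item The event that both $P\{w:\mu\in A_w\}\ge\frac12$ and $D(P\|Q_\mu)\le\frac\rho4-1$ has probability at most $4e^{-\rho/2}$.
\item If $\Pr(\mu\in A_W)\ge\frac12$, then $I(S;W\mid\mu)\ge\frac\rho2-2$.
\end{enumerate}
\end{lemma}

Thus one obstruction defeats both frameworks. The next theorem shows that there is no other. Take $A_w=\{\mu:L_\mu(w)\le L^*_\mu+\eps\}$ for $w\in\cW$, and let $\rho_n(\eps)$ be the supremum of the escape rate over finitely supported $\pi$ on $\cD$.

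\begin{theorem}\label{thm:char}
Let $\cZ$ and $\cW$ be finite, let $\cD$ be arbitrary, and let $0<\eps<1$. Then $\IC_n(\eps/2)\ge\rho_n(\eps)/2-2$. Conversely, if $\rho_n(\eps)\le\rho$, then
\[
\IC_{n'}(3\eps)\le2\ln(r+1),\quad\text{where}\quad r=\big\lceil4e^{4\rho+4}\ln\tfrac1\eps\big\rceil,\quad n'=2rn+\big\lceil2\eps^{-2}\ln(2r)\big\rceil .
\]
Hence the following are equivalent for any family of such problems.
\begin{enumerate}
\item For every $\eps$ there is an $n$ for which $\IC_n(\eps)$ is bounded over the family.
\item For every $\eps$ there are $n$ and $k$ such that each problem has a learner and priors satisfying $\Pr\big(\E_PL_\mu(W)\le L^*_\mu+\eps,\ D(P\|Q_\mu)\le k\big)\ge\frac12$ for all $\mu\in\cD$.
\item For every $\eps$ there is an $n$ for which $\rho_n(\eps)$ is bounded over the family.
\end{enumerate}
\end{theorem}

This includes improper realizable classification: let $\cW$ contain all classifiers and let $\cD$ consist of the realizable distributions.

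\section{The square-root law}\label{sec:law}
\subsection{A problem that is easy to learn and hard to certify}\label{sec:hard}
In Euclidean space, an improper learner can conceal its sample by hashing it through a few random directions. We use a space that is locally Euclidean, which makes learning easy, but on which every hash function is destroyed by slight noise.

For large $m$, fix a linear code $\cC\subset\F_2^m$ of dimension $\lfloor m/2\rfloor$ such that $\cC$ and $\cC^\perp$ both have minimum distance at least $m/10$. A random code works, because at most $2^{0.47m}$ words have weight below $m/10$. Let $G=\F_2^m/\cC$. For $x\in G$, let $|x|$ be the least Hamming weight in the coset $x$, divided by $m$.

Put $a=1/120$. Fix a smooth, even, $2$-periodic function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[0,a]$ and $0$ on $[2a,1]$. For $v\in G$ let
\[
f_v(x)=\varphi(|x-v|).
\]
The problem $\mathsf P_{b,m}$ consists of $b$ blocks, each a copy of this class. Examples are triples $(j,x,y)\in[b]\times G\times\{0,1\}$, and $\cW=\{(f_{v_1},\dots,f_{v_b}):v\in G^b\}$. The loss is
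\[
\ell(w,(j,x,y))=|w_j(x)-y|.
\]
An \emph{improper} learner may return any $b$ functions $w_j:G\to[0,1]$.

\begin{theorem}\label{thm:lower}
For all $b\ge1$ and $m\ge C$, the problem $\mathsf P_{b,m}$ has $\ln|\cW|\le bm$ and complexity at most $Cb$. There is a measure $\pi$ with $\E_\pi L_\mu^*\le e^{-cm}$ such that, for $\mu\sim\pi$, every learner, proper or improper, satisfies the following.
\begin{enumerate}
\item If $n\ge b$ and $\E L_\mu(W)\le\frac18$, then $I(S;W\mid\mu)\ge cb^2m/n$.
\item If $b\le n\le cbm$, then for all priors $(Q_\mu)$,
\[
\Pr\Big(\E_PL_\mu(W)\le\tfrac18\ \text{ and }\ D(P\|Q_\mu)\le\frac{cb^2m}n\Big)\le4e^{-cb^2m/n}.
\]
\end{enumerate}
\end{theorem}

Combining this with Theorem~\ref{thm:upper} gives our main result.

\begin{theorem}[Square-root law]\label{thm:law}
Let $0<\eps\le1/16$, $d\ge C\eps^2$ and $n,N\ge Cd/\eps^2$. Taking the supremum over problems with $\ln|\cW|\le N$ and complexity at most $d$,
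\[
c\,\frac{dN}{n\eps^2}\ \le\ \sup\IC_n(\eps)\ \le\ 100\,\frac{dN}{n\eps^2}.
\]
In particular, for $C\le d\le N/C$, the number of examples needed to make both the excess risk and the right side of \eqref{eq:MI} at most $1/16$ is $\Theta(\sqrt{dN})$ in the worst case.
\end{theorem}

\begin{remark}[Zero-one loss]
The lower bounds for $b=1$ also hold for a multiclass problem that can be learned online with two mistakes. Let the concept $v$ label $x$ by $1$ if $|x-v|\le a$, by $0$ if $|x-v|>3a$, and by a symbol naming $v$ otherwise. Predict $0$ until the first mistake. If that mistake is a point $x_0$ with label $1$, predict $1$ within distance $2a$ of $x_0$ and $0$ elsewhere. Any other mistake reveals $v$. The distributions in Theorem~\ref{thm:lower} remain realizable up to expected error $e^{-cm}$, by the same proof. A classifier $h$ yields the predictor $\one\{h=1\}$, whose risk and divergence are no larger.
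\end{remark}

\subsection{PAC-Bayesian bounds and private priors}\label{sec:priors}
In \cite[\S4]{BM}, the prior is allowed to be an $\epsilon_0$-differentially private kernel $Q^0(S)$. The price is that $D(P\|Q_\mu)$ in \eqref{eq:PB} is replaced by a quantity at least $D(P\|Q^0(S))+n\epsilon_0^2/2$. This does not move the threshold.

\begin{corollary}\label{cor:vacuous}
In Theorem~\ref{thm:lower}, let $b\le n\le cb\sqrt m$. Fix any learner, any $\epsilon_0\ge0$, and any $\epsilon_0$-differentially private kernels $Q^0_\mu$. With probability at least $1-4e^{-cb\sqrt m}$,
\[
\E_PL_\mu(W)>\tfrac18\qquad\text{or}\qquad D(P\|Q^0_\mu(S))+n\epsilon_0^2/2\ge2n .
\]
In the second case the resulting bound is at least $1$ for every $\beta$.
\end{corollary}

The case $\epsilon_0=0$ is the bound \eqref{eq:PB} itself.

\begin{remark}[Related work]
\emph{Upper bounds.} The standard low-information learner is the Gibbs algorithm. At excess risk $\eps$, its stability analysis \cite{XR} gives $I(S;W)=O(N^2/(n\eps^2))$, which improves on $N$ only when $n\gtrsim N/\eps^2$. Combining the identity of Aminian et al.\ \cite{Am} with uniform convergence gives $O(N\sqrt{d/(n\eps^2)})$, and hence a certificate from $d^{1/3}N^{2/3}$ examples at constant accuracy. Theorem~\ref{thm:upper} squares the factor gained over $N$.

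\emph{Lower bounds.} The bounds in \cite{BMNSY,NSY} are doubly logarithmic in the class size and concern proper consistent learners. Livni and Moran \cite{LM} allow improper learners, but their Ramsey argument needs domains of tower size. Polynomial bounds are known in convex optimization \cite{Livni,Attias}, where the learner must return a parameter vector. For unrestricted predictors, the closest results concern memorization \cite{BBFST,FKL}. In particular, Feldman, Kornowski and Lyu \cite{FKL} obtain a bound of order dimension$/n$ for a Gaussian cluster task. There, learning from few examples relies on a prescribed data model. The problem $\mathsf P_{1,m}$ has dimension-free uniform convergence under every distribution. Work on privacy gives a triply logarithmic lower bound at VC dimension two \cite{ST}, and separates private from online learning for partial and multiclass concepts \cite{RG}.

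\emph{Equivalences.} Several notions of stability are known to be equivalent \cite{Bun,MSS,PNG}, and the sample complexity of private classification has been characterized \cite{DS}. Theorem~\ref{thm:char} adds a spectral criterion for arbitrary bounded losses. Its converse part uses correlated sampling as in \cite{GKM} and an agreement test as in \cite{NSS}. Spectral lower bounds for replicability appear in \cite{LMPS}.

\emph{Tools.} Entropy increments are classical for random walks \cite{KV}. Our control of the drift adapts the forward and backward martingale argument of Naor, Peres, Schramm and Sheffield \cite{NPSS}. Khot and Naor \cite{KN} used quotients of the cube by codes to prove nonembeddability. The eigenvalues of the beta-binomial chain are from \cite{DKS}.
\end{remark}

\section{The Gibbs algorithm on VC classes}\label{sec:VC}
For a binary class, $d$ can be of order $N$ even in VC dimension one, as thresholds show. In the binary case the Gibbs algorithm, the minimizer studied in \cite[\S5]{BM}, attains the square-root bound with the VC dimension in place of $d$.

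\begin{proposition}\label{prop:VC}
Suppose that the functions $\ell(w,\cdot)$ are $\{0,1\}$-valued and form a class of VC dimension $V\ge1$, and that $\ln|\cW|\le N$. Let $n\ge2$ and $P(w)\propto\exp(-2NL_S(w)/\eps)$. Then for every $\mu$,
\[
I(S;W)\le CV\Big(1+\frac N{n\eps}\Big)\ln n,\qquad \E L_\mu(W)-L_\mu^*\le\frac\eps2+\sqrt{\frac{I(S;W)}{2n}} .
\]
\end{proposition}

At constant accuracy, $\widetilde O(\sqrt{VN})$ examples thus suffice to certify any finite VC class.

\section{Discussion}
In the worst case, an information certificate costs the geometric mean of the complexity of a problem and its description length. The entropy of the resampling chain gives the upper bound, and its spectrum gives the lower bound.

The results have several limits. The learner of Theorem~\ref{thm:upper} comes from a minimax argument, and we make no claim about its running time. Our lower bounds do not apply to conditional mutual information or to priors trained on held-out data. We do not know whether Theorem~\ref{thm:upper} holds with the ordinary Rademacher complexity. Finally, our hard classes are real-valued or multiclass. For binary classes of bounded VC dimension, we do not know whether the $\sqrt N$ of Proposition~\ref{prop:VC} is necessary.

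\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Sections \ref{sec:prelim} and \ref{sec:upper}}
\begin{proof}[Proof of Lemma~\ref{l	em:sym}]
For $x\in\mathbb R^{\cW}$, let
\[
\Gamma_k(x)=\sup\E\max_w\Big[x_w+\sum_{t\le k}\sigma_t\big(\ell(w,z'_t)-\ell(w,z_t)\big)\Big],
\]
with the supremum over predictable pairs $(z_t,z'_t)$. This function is convex. If $Z,Z'$ are i.i.d., then Jensen's inequality and exchangeability give
\[
\E\,\Gamma_{k-1}\big(x+\E\ell(\cdot,Z')-\ell(\cdot,Z)\big)\le\E\,\Gamma_{k-1}\big(x+\sigma(\ell(\cdot,Z')-\ell(\cdot,Z))\big)\le\Gamma_k(x).
\]
Apply this conditionally $T$ times, and use $\Gamma_T(0)\le2\rad(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $N>0$. First let $\cZ$ be finite and fix a finitely supported $\pi$. Choose a minimizer $w^*(\mu)$ of each $L_\mu$, and put $W_t=w^*(\mu_t)$ along the chain \eqref{eq:chain}. For $t\ge1$, the variable $W_t$ is independent of $\mu_0$ given $S_0$. Its conditional law given $S_0$ is therefore a learner.

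\emph{Information.} Let $h_t=H(W_t\mid\mu_0)$, so that $h_0=0$ and $h_T\le N$. By the Markov property and stationarity,
\[
H(W_t\mid S_0,\mu_0)\ge H(W_t\mid\mu_1)=h_{t-1}.
\]
Thus $I(S_0;W_t\mid\mu_0)\le h_t-h_{t-1}$. Mutual information is convex in the channel. The uniform mixture of the learners $W_1,\dots,W_T$ therefore has $I(S_0;W\mid\mu_0)\le N/T$.

\emph{Risk.} Let $s<t\le T$. Given $\mu_{s+1}$, the sample $S_s$ has law $\mu_{s+1}^{\otimes n}$ and is independent of $W_t$. Hence $\E L_{\mu_{s+1}}(W_t)=\E L_{S_s}(W_t)$. Stationarity gives $\E L^*_{\mu_0}=\E L_{\mu_t}(W_t)$. It follows that
\begin{align*}
\E[L_{\mu_0}(W_t)-L^*_{\mu_0}]
&=\sum_{s=0}^{t-1}\E[L_{\mu_s}(W_t)-L_{\mu_{s+1}}(W_t)]\\
&\le\E\max_w\sum_{s=0}^{t-1}[L_{\mu_s}(w)-L_{S_s}(w)]\ \le\ \frac{2\rad(nT)}n .
\end{align*}
The last step is Lemma~\ref{lem:sym}, for the filtration that reveals $\mu_s$ just before the $n$ entries of $S_s$.

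\emph{Removing $\pi$.} Put $R=2\rad(nT)/n+\eta/4$ and
\[
F(P,\mu)=\frac{\E L_\mu(W)-L_\mu^*}R+\frac{T\,I(S;W)}N .
\]
This is continuous and convex in $P$ on the compact convex set of learners. For each finitely supported $\pi$, we have found a $P$ with $\E_\pi F(P,\mu)\le2$. By the minimax theorem, every finite set of distributions admits one $P$ with $F(P,\mu)\le2$ on that set. By compactness, one $P$ works for all $\mu$. Both terms of $F$ are nonnegative, so the excess risk is at most $2R$ and the information is at most $2N/T$.

\emph{General $\cZ$.} Partition $\cZ$ into finitely many measurable cells on which every $\ell(w,\cdot)$ varies by at most $\eta/4$. Replace each example by a fixed representative of its cell. The problem restricted to the representatives has no larger $\rad$. Using its learner costs at most $\eta/2$ more in excess risk and no more in information.

For the last assertion, take $T=\lfloor n\eps^2/(25d)\rfloor\ge n\eps^2/(50d)$ and $\eta=\eps/5$.
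\end{proof}

\subsection{Proofs for Section \ref{sec:escape}}
\begin{proof}[Proof of Lemma~\ref{lem:escape}]
There are finitely many samples, so one probability measure $dw$ dominates all posteriors. Let $p_w(s)$ be their densities, and let $q_w(\mu)$ be the density of the absolutely continuous part of $Q_\mu$. Put $\iota=\ln(p_W(S)/q_W(\mu))$. When $p\le e^\rho q$, we have $p\le e^{\rho/2}\sqrt{pq}$. Therefore
\begin{align*}
\Pr(\mu\in A_W,\ \iota\le\rho)
&\le e^{\rho/2}\int\big\langle\sqrt{q_w},\one_{A_w}\K\sqrt{p_w}\big\rangle\,dw\\
&\le e^{-\rho/2}\int\|\sqrt{q_w}\|\,\|\sqrt{p_w}\|\,dw\ \le\ e^{-\rho/2}.
\end{align*}
For fixed $(\mu,S)$, the negative part of $\iota$ has mean at most $1$, since $p\ln(q/p)\le q$. Thus $D(P\|Q_\mu)\ge\rho\,P(\iota>\rho)-1$.

On the event in item 1, this gives $P(\mu\in A_W,\ \iota\le\rho)\ge\frac14$, and Markov's inequality finishes the proof. For item 2, take the marginal prior and average to get
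\[
I(S;W\mid\mu)\ge\rho(\tfrac12-e^{-\rho/2})-1\ge\tfrac\rho2-2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The first inequality follows from Markov's inequality and Lemma~\ref{lem:escape}. For the converse, compactness lets us assume that $\cD$ is finite. Put $\kappa=e^{-\rho-1}$.

\emph{Separation.} Consider the vectors
\[
\big(\one_{A_w}(\mu)(\E_\mu u)^2-\kappa^2\E_\mu u^2\big)_{\mu\in\cD},\qquad w\in\cW,\quad u:\cZ^n\to[0,\infty).
\]
Every $\pi$ has a positive inner product with one of them. By the separation theorem, the convex cone they generate meets the open positive orthant. So there are finitely many pairs $(w_j,u_j)$ such that, with $U=\sum_ju_j^2$,
\[
\sum_{j\text{ good}}(\E_\mu u_j)^2>\kappa^2\E_\mu U\qquad\text{for all }\mu\in\cD.
\]
Here $j$ is \emph{good} if $\mu\in A_{w_j}$.

Let $p_s(j)=u_j(s)^2/U(s)$, choosing any distribution $p_s$ if $U(s)=0$. For independent $S,S'\sim\mu^{\otimes n}$, put $B=\sum_{j\text{ good}}\sqrt{p_S(j)p_{S'}(j)}$. By Cauchy--Schwarz,
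\[
\kappa^2\E_\mu U<\E\big[\sqrt{U(S)U(S')}\,B\big]\le\E_\mu U\cdot\sqrt{\E B^2},
\qquad B^2\le2\sum_{j\text{ good}}\min\{p_S(j),p_{S'}(j)\}.
\]

\emph{Correlated sampling.} Let the seed $\xi$ be an infinite sequence of independent uniform pairs $(j,\tau)$ with $\tau\in[0,1]$. Let $J(s,\xi)$ be the index $j$ in the first pair with $\tau<p_s(j)$. Then
\[
\Pr(J(s,\xi)=J(s',\xi)=j)\ge\tfrac12\min\{p_s(j),p_{s'}(j)\}.
\]
So $J(S,\xi)$ and $J(S',\xi)$ agree on a good index with probability at least $\kappa^4/4$.

\emph{The learner.} Run $r$ independent trials, with seeds $\xi_1,\dots,\xi_r$, and retain $w_j$ whenever a trial agrees on $j$. Output the retained hypothesis of least empirical risk on the remaining $n''=n'-2rn$ examples, or a default if none was retained. A good hypothesis is retained except with probability $e^{-r\kappa^4/4}\le\eps$. Validation costs at most $2\sqrt{\ln(2r)/(2n'')}\le\eps$ in expectation. The excess risk is thus at most $3\eps$.

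Given the seeds, the output is index $j$ of trial $i$ with probability at most $q_i(j)^2$, where $q_i$ is the law of $J(S,\xi_i)$. The square roots of the output probabilities, including that of the default, therefore sum to at most $r+1$. Jensen's inequality gives $H(p)\le2\ln\sum\sqrt p$. Since the seeds are independent of the sample, the information is at most $H(W\mid\xi_1,\dots,\xi_r)\le2\ln(r+1)$.

This proves $3\Rightarrow1$. Markov's inequality gives $1\Rightarrow2$. Under condition 2, Markov's inequality and item 1 of Lemma~\ref{lem:escape} give $\rho_n(2\eps)\le\max\{4k+4,2\ln8\}$, which proves $2\Rightarrow3$.
\end{proof}

\subsection{Proofs for Section \ref{sec:hard}}
We first show that the problem is easy to learn.

\begin{lemma}\label{lem:rad}
The problem $\mathsf P_{b,m}$ has $\rad(T)\le C\sqrt{bT}$.
\end{lemma}

\begin{proof}
We have $|f-y|=y+(1-2y)f$ for $y\in\{0,1\}$. The sum $\sum_t\sigma_ty_t$ has mean zero, and $\sigma_t(1-2y_t)$ is a fair sign given the past. We may thus replace losses by predictions. Start with $b=1$. By monotonicity in $T$, assume $T=16^J$.

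\emph{Step 1: a martingale inequality.} Let $\zeta$ be a parameter with a fixed prior $Q$, and let $g_t(\zeta)$ be bounded and predictable. Suppose that, on every outcome, each $v$ is assigned a posterior $P_v$ with $D(P_v\|Q)\le D_0$ and $\E_{P_v}\sum_tg_t^2\le V_0$. Then
\begin{equation}\label{eq:mart}
\E\max_v\E_{P_v}\sum_t\sigma_tg_t\le\sqrt{2D_0V_0}.
\end{equation}
Indeed, for $\gamma>0$ the Donsker--Varadhan inequality gives, for all $v$,
\[
\gamma\E_{P_v}\sum_t\sigma_tg_t-\frac{\gamma^2V_0}2-D_0\le\ln\E_Q\exp\sum_t\Big(\gamma\sigma_tg_t-\frac{\gamma^2g_t^2}2\Big).
\]
The right side has nonpositive expectation, by Jensen's inequality and $\cosh x\le e^{x^2/2}$. Now optimize $\gamma$.

\emph{Step 2: local coordinates.} Fix a lift $\tilde z\in\F_2^m$ of each $z\in G$. If $|x-z|<4a$, then $x$ has a unique lift $\tilde x$ at relative distance less than $4a$ from $\tilde z$. Define the unit vector $e_z(x)=m^{-1/2}((-1)^{\tilde x_i})_{i\le m}$.

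If also $|v-z|<2a$, then $\tilde x$ and $\tilde v$ are at relative distance less than $6a=1/20$. This is less than half the relative distance of the code, so it equals $|x-v|$. If instead $|x-z|\ge4a$, then $f_v(x)=0$. With $\psi(u)=\varphi((1-u)/2)$, we obtain
\begin{equation}\label{eq:chart}
f_v(x)=\one\{|x-z|<4a\}\,\psi\big(\langle e_z(v),e_z(x)\rangle\big)\qquad\text{whenever }|v-z|<2a.
\end{equation}

\emph{Step 3: time scales.} Call $t$ \emph{active} for $v$ if $|x_t-v|<2a$. For $0\le j\le J$, let $k_j=T/16^j$. Let $\tau_j$ be the least multiple of $k_j$ by which $k_j$ active times have occurred, or $T$ if there is none. Then $\tau_J\le\dots\le\tau_0=T$, and $[1,\tau_j]$ contains at most $2k_j$ active times. In particular, the times up to $\tau_J$ contribute at most $2$.

It remains to bound the contribution of $I_j(v)=(\tau_{j+1},\tau_j]$ for each $j<J$. If this interval is nonempty, at least $k_{j+1}$ active times precede it.

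Fix $j$. The parameter is $\zeta=(I,s,\gamma)$. Under $Q$ its components are independent: $I=(p,p']$ has endpoints uniform among pairs $0\le p\le p'\le T$ of multiples of $k_{j+1}$, the time $s$ is uniform on $[T]$, and $\gamma$ is a standard Gaussian vector in $\mathbb R^m$. For a bounded function $h$ and a scale $\eta>0$, define the predictable quantities
\[
g_t(\zeta)=\one\{t\in I,\ s<t,\ |x_t-x_s|<4a\}\;h\big(\eta\langle\gamma,e_{x_s}(x_t)\rangle\big).
\]
Under $P_v$, set $I=I_j(v)$, draw $s$ uniformly from the first $k_{j+1}$ active times, and shift the mean of $\gamma$ to $e_{x_s}(v)/\eta$. If $I_j(v)$ is empty, keep the prior law of $(s,\gamma)$. In both cases,
\[
D(P_v\|Q)\le C(j+1)+\frac1{2\eta^2}.
\]
Given $s$, the argument of $h$ is Gaussian with variance $\eta^2$ and mean $u_{s,t}=\langle e_{x_s}(v),e_{x_s}(x_t)\rangle$. By \eqref{eq:chart}, the quantity to be bounded is
\begin{equation}\label{eq:lin}
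\sum_{t\in I_j(v)}\sigma_tf_v(x_t)=\E_s\sum_{t\in I_j(v)}\sigma_t\one\{|x_t-x_s|<4a\}\,\psi(u_{s,t}).
\end{equation}
The right side is linear in $\psi$. Write $\psi=\psi_j+(\psi-\psi_j)$, where $\psi_j$ is the convolution of $\psi$ with a centered Gaussian of variance $4^{-j}$.

\emph{Step 4: the two parts.} For $\psi_j$, take $h=\psi$ and $\eta=2^{-j}$. At an inactive time with $|x_t-x_s|<4a$, the function $\psi$ attains its minimum $0$ at $u_{s,t}$. So $\psi(u_{s,t}+y)\le Cy^2$ for all $y$. We may therefore take
\[
V_0=2k_j+CT\eta^4\le C'T16^{-j},\qquad D_0=C4^j.
\]
By \eqref{eq:mart}, this part contributes at most $C2^{-j}\sqrt T$ to the expected maximum of \eqref{eq:lin}.

For the remainder, expand $\psi(u)=\sum_{i\ge0}c_i\cos(q_iu+\beta_i)$, where $q_i=\pi i/2$ and $c_i\ge0$. Smoothness gives $\sum_ic_iq_i^3<\infty$. The $i$th coefficient of $\psi-\psi_j$ lies between $0$ and $4^{-j}c_iq_i^2$. For each $i\ge1$, take $\eta=1/q_i$ and $h(u)=\sqrt e\cos(q_iu+\beta_i)$, whose Gaussian average is exactly $\cos(q_iu+\beta_i)$. Applying \eqref{eq:mart} with $V_0=eT$ and summing over $i$ bounds this part by $C4^{-j}\sqrt{(j+1)T}$.

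Summing over $j$ proves the lemma for $b=1$.

\emph{Step 5: several blocks.} If $T<b$, use $\rad(T)\le T$. Otherwise, divide the visits to each block into consecutive runs of length $\lceil T/b\rceil$. At most $2b$ runs are started. Conditionally on the past at its start, each run has expected maximum at most $C\sqrt{\lceil T/b\rceil}$, by the case $b=1$. An unfinished run can be padded with fresh signs, which only increases its expected maximum. Adding over runs gives $C'\sqrt{bT}$.
\end{proof}

\paragraph{The measure $\pi$.}
Put $\alpha=1/240$. Let $\theta_1,\dots,\theta_b\in[0,1]^m$ have independent $\mathrm{Beta}(\alpha,\alpha)$ coordinates. For $\vartheta\in[0,1]^m$, let $\nu_\vartheta$ be the law on $G$ of the coset of a word with independent $\mathrm{Bernoulli}(\vartheta_i)$ bits.

The distribution $\mu_\theta$ draws $j\in[b]$ and $y\in\{0,1\}$ uniformly. It then draws $x\sim\nu_{\theta_j}$ if $y=1$, and $x$ uniformly from $G$ if $y=0$. Let $\pi$ be the law of $\mu_\theta$. We have
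\begin{equation}\label{eq:risk}
L_{\mu_\theta}(w)=\frac12-\frac1{2b}\sum_{j=1}^b\Delta(w_j,\theta_j),\qquad \Delta(f,\vartheta)=\E_{\nu_\vartheta}f-\E_{\mathrm{unif}}f\in[-1,1].
\end{equation}

Let $v_j$ be the coset of the rounding of $\theta_j$. Averaged over $\theta$, the bits of a positive example differ from the rounded bits independently, each with probability at most $2\E\vartheta_i(1-\vartheta_i)\le a/2$. By Hoeffding's inequality, $f_{v_j}=1$ on a positive example except with probability $e^{-a^2m/2}$. A ball of radius $3a$ in $G$ has at most $2^{m/5}$ points, while $|G|\ge2^{m/2}$. Hence $\E_\pi L_\mu^*\le e^{-cm}$ for large $m$.

\paragraph{One block.}
Consider a block with parameter $\vartheta$ and $k$ positive examples. Let $Y\in(\F_2^m)^k$ be the words before reduction modulo $\cC$, and let $(\K_ku)(\vartheta)=\E[u(Y)\mid\vartheta]$.

An element $z\in\F_2^m$ acts by adding $z$ to all $k$ words and by replacing $\vartheta_i$ with $1-\vartheta_i$ whenever $z_i=1$. This action preserves the joint law of $(\vartheta,Y)$ and commutes with $\K_k$. Let $\Pi$ denote averaging over $z$. Let $\cH_k$ be the subspace of functions of $Y$ that are invariant under all $z\in\cC$. Every function of the observed cosets lies in $\cH_k$.

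\begin{lemma}\label{lem:block}
Let $\lambda_k=\exp\big(-\frac{\alpha m}{10(k+2)}\big)$. For $u\in\cH_k$ and $f:G\to[0,1]$,
\[
\|\K_k(u-\Pi u)\|\le\lambda_k\|u-\Pi u\|,\qquad\big\|\one\{\Delta(f,\cdot)\ge\tfrac14\}\,\K_ku\big\|\le3\lambda_k\|u\|.
\]
\end{lemma}

\begin{proof}
The $m$ coordinates are independent, so $\K_k=\mathsf t^{\otimes m}$ for a one-coordinate operator $\mathsf t$. This operator factors through the number $s$ of ones among the $k$ bits. We have
\[
\E\Big[\prod_{l<r}(s-l)\Bigm|\vartheta_i\Big]=\vartheta_i^r\prod_{l<r}(k-l),\qquad \E[\vartheta_i^r\mid s]=\prod_{l<r}\frac{s+\alpha+l}{k+2\alpha+l},
\]
with products starting at $l=0$. So $\mathsf t^*\mathsf t$ is triangular on polynomials in $s$, with eigenvalues $\prod_{l<r}\frac{k-l}{k+2\alpha+l}$ for $0\le r\le k$. On mean-zero functions, the squared norm of $\mathsf t$ is therefore at most $\frac k{k+2\alpha}\le1-\frac{2\alpha}{k+2}$.

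Decompose $u$ into components on which $z$ acts as $(-1)^{\chi\cdot z}$. Invariance under $\cC$ leaves only $\chi\in\cC^\perp$, and the component $\chi=0$ is $\Pi u$. Every other component is odd, and so has mean zero, in at least $m/10$ coordinates. Thus $\K_k$ multiplies its norm by at most $(1-\frac{2\alpha}{k+2})^{m/20}\le\lambda_k$. Distinct components have orthogonal images. This proves the first inequality.

For the second, lift $f$ to $\F_2^m$ and expand it in characters:
\[
\Delta(f,\vartheta)=\sum_{\chi\in\cC^\perp\setminus\{0\}}\hat f(\chi)\prod_{i:\chi_i=1}(1-2\vartheta_i),\qquad\sum_{\chi\ne0}\hat f(\chi)^2\le\frac14 .
\]
Let $B=\one\{\Delta(f,\cdot)\ge\frac14\}$. By Markov's inequality and Parseval's identity,
\[
\Pi B\le16\sum_{\chi\in\cC^\perp\setminus\{0\}}\hat f(\chi)^2\prod_{i:\chi_i=1}(1-2\vartheta_i)^2.
\]
Given $Y$, the $\vartheta_i$ are independent, and
\[
\E[(1-2\vartheta_i)^2\mid Y]=1-\frac{4(s+\alpha)(k-s+\alpha)}{(k+2\alpha)(k+2\alpha+1)}\le1-\frac{2\alpha}{k+2}.
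\]
Hence $\E[\Pi B\mid Y]\le4\lambda_k^2$. By Jensen's inequality and invariance,
\[
\|B\,\K_k\Pi u\|^2\le\E[B\,(\Pi u)^2]=\E[(\Pi B)(\Pi u)^2]\le4\lambda_k^2\|u\|^2 .
\]
Combine this with the first inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound on $|\cW|$ is immediate, so only items 1 and 2 remain. Let $\omega$ record the block indices and labels of all $n$ examples, together with the negative points. It is independent of $\theta$. Given $\omega$, block $j$ has $k_j$ positive examples, with lifts $Y_j$, and the pairs $(\theta_j,Y_j)$ are independent.

Call a block \emph{light} if $k_j\le6n/b$. Fewer than $b/6$ blocks are not light. Since $n\ge b$, every light block satisfies
\[
\lambda_{k_j}\le\lambda:=\exp\big(-\alpha bm/(80n)\big).
\]
Let $c_1$ be a small absolute constant.

\emph{The range $n\le c_1bm$.} Take $A_w=\{\mu:L_\mu(w)\le\frac14\}$. By \eqref{eq:risk}, if $\mu_\theta\in A_w$, then at least $b/3$ blocks have $\Delta(w_j,\theta_j)\ge\frac14$. At least $b/6$ of these are light. Hence
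\[
\one_{A_w}\le\sum_J\prod_{j\in J}\one\{\Delta(w_j,\theta_j)\ge\tfrac14\},
\]
where $J$ runs over the sets of $\lceil b/6\rceil$ light blocks.

Given $\omega$, a function of the sample belongs to $\bigotimes_j\cH_{k_j}$, and its conditional mean given $\theta$ is obtained by applying $\bigotimes_j\K_{k_j}$. Operator norms multiply under tensor products. By Lemma~\ref{lem:block}, the norm of $\one_{A_w}\bigotimes_j\K_{k_j}$ on this space is at most $2^b(3\lambda)^{\lceil b/6\rceil}$. For small $c_1$, this is at most $\lambda^{b/12}$. Jensen's inequality over $\omega$ gives the same bound for $\|\one_{A_w}\K\|$. Thus
\[
\rho\ge\frac{\alpha b^2m}{960\,n},
\]
and the right side is at least $8$ if $c_1$ is small. An average risk of at most $\frac18$ implies risk at most $\frac14$ with probability at least $\frac12$. Both items now follow from Lemma~\ref{lem:escape}.

\emph{The range $n>c_1bm$.} Here only item 1 is claimed. Since $\omega$ is a function of $S$ and the blocks are independent given $\omega$,
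\[
I(S;W\mid\mu)\ge I(Y_1,\dots,Y_b;W\mid\theta,\omega)\ge\sum_jI(Y_j;W\mid\theta_j,\omega).
\]
Fix $\omega$ and a light block $j$, and let $I_j$ be its term for this value of $\omega$. Given $Y_j$, the output is independent of $\theta_j$. Let $p_w(Y_j)$ be its conditional density, and put $u_w=\sqrt{p_w}\in\cH_{k_j}$ and $q_w=\K_{k_j}p_w$. Jensen's inequality and Cauchy--Schwarz give
\[
e^{-I_j/2}\le\int\langle\sqrt{q_w},\K_{k_j}u_w\rangle\,dw\le\Big(\int\|\K_{k_j}u_w\|^2dw\Big)^{1/2}.
\]
Let $\eta_j=\int\|u_w-\Pi u_w\|^2dw$. By orthogonality and Lemma~\ref{lem:block}, the last integral above is at most $1-(1-\lambda^2)\eta_j$. So $I_j\ge(1-\lambda^2)\eta_j$.

Next, $\Pi\Delta(f,\cdot)=0$ for every $f$. Therefore $\delta_j:=\E[\Delta(W_j,\theta_j)\mid\omega]$ satisfies
\[
|\delta_j|=\Big|\int\E\big[(u_w^2-(\Pi u_w)^2)\,\Delta(w_j,\theta_j)\big]dw\Big|\le\int\|u_w-\Pi u_w\|\,\|u_w+\Pi u_w\|\,dw\le2\sqrt{\eta_j}.
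\]
By \eqref{eq:risk}, $\E\frac1b\sum_{j\text{ light}}\delta_j\ge\frac34-\frac16>\frac12$. Hence $\E\sum_{j\text{ light}}\delta_j^2\ge b/4$, and
\[
I(S;W\mid\mu)\ge\frac{(1-\lambda^2)\,b}{16}\ge\frac{cb^2m}n .
\]
The last step uses $bm/n<1/c_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $C_0b$ bound the complexity of $\mathsf P_{b,m}$. Choose
\[
b=\big\lfloor d/(256C_0\eps^2)\big\rfloor,\qquad m=\lfloor N/b\rfloor,
\]
and multiply the loss by $16\eps\le1$. The resulting problem has complexity at most $d$ and $\ln|\cW|\le N$. The hypotheses ensure that $1\le b\le n$, and that $m$ is large enough for Theorem~\ref{thm:lower} and for $\E_\pi L^*_\mu\le1/16$ before scaling.

A learner with excess risk $\eps$ after scaling has average risk at most $1/8$ before scaling. For some $\mu$, it therefore reveals at least $cb^2m/n\ge c'dN/(n\eps^2)$ nats.

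For the last assertion, set $\eps=1/16$. The right side of \eqref{eq:MI} is at most $1/16$ exactly when $I(S;W)\le n/128$. Compare this with the two bounds. Sample sizes below $Cd/\eps^2$ are excluded because $\IC_n$ is nonincreasing in $n$.
\end{proof}

\subsection{Proofs for Sections \ref{sec:priors} and \ref{sec:VC}}
\begin{proof}[Proof of Corollary~\ref{cor:vacuous}]
Fix a sample $s_0$, and apply item 2 of Theorem~\ref{thm:lower} with $Q_\mu=Q^0_\mu(s_0)$. If $n/(b\sqrt m)$ is small enough, then with the stated probability either the risk exceeds $1/8$ or $D(P\|Q_\mu)\ge3n$. Group privacy gives $Q^0_\mu(S)\le e^{n\epsilon_0}Q_\mu$. In the second case, therefore,
\[
D(P\|Q^0_\mu(S))+n\epsilon_0^2/2\ge3n-n\epsilon_0+n\epsilon_0^2/2\ge2n.
\]
Finally, $2/\beta+\beta/8\ge1$ for all $\beta>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:VC}]
We use two classical facts.
\begin{itemize}
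\item A class of VC dimension $V$ has an $\eta$-net in $L^1(\mu)$ of size at most $e(V+1)(2e/\eta)^V$ \cite{Hau}.
\item Suppose that a family of sets has at most $M_0$ traces on any $2n$ points, and let $\hat\mu$ be the empirical measure. With probability $1-\delta$, all its members satisfy $\hat\mu(A)-\mu(A)\le2\sqrt{\hat\mu(A)\ln(4M_0/\delta)/n}$ \cite[Theorem 5.1]{BBL}.
\end{itemize}

Partition $\cW$ into $M$ cells around the points of a $1/n$-net of the loss class, so that $\ln M\le CV\ln n$. Let $Q_\mu$ choose a uniform cell and then a uniform member of it. Let $X$ be the largest number of sample points on which the loss of a hypothesis differs from that of its cell's center.

These disagreement sets have measure at most $1/n$. By the Sauer--Shelah lemma, we may take $M_0=(2n+1)^{2V}$. The second fact gives $X\le2+4\ln(4M_0/\delta)$ with probability $1-\delta$, and so $\E X\le CV\ln n$.

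Put $\gamma=2N/\eps$. Empirical risks within a cell differ by at most $2X/n$. Hence $P(w)\le e^{2\gamma X/n}/|\mathrm{cell}(w)|$, and
\[
I(S;W)\le\E D(P\|Q_\mu)\le\ln M+\frac{2\gamma\,\E X}n .
\]
This is the information bound. The Gibbs variational principle gives $\E_PL_S(W)\le\min_wL_S(w)+N/\gamma$. Together with \eqref{eq:MI}, this gives the risk bound.
\end{proof}

\end{document}
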